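# One Delayed Link Extinguishes Chaos in Hindmarsh–Rose Networks under Exponentially Weighted Adaptive Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, He, Bi and Zhang proved that a resource-weighted adaptive law with time weight $e^{\mu t}$ synchronizes Hindmarsh–Rose networks, and found that the synchronized motion stays chaotic. We show that the second property has zero delay margin. Take any connected undirected network, any fixed positive resource shares and any $\mu>0$, and let the controllers read their neighbors' voltages with constant delays that are not all zero. Then every solution approaches a periodic or constant pattern, the voltages in local mean and the recovery variables pointwise. The period is the greatest common divisor of the loop delays, and the pattern is constant if no common divisor exists. Examples show that this classification is sharp and determine exactly which delays preserve synchronization in the mean. For small delays we also find how long the intrinsic dynamics lasts. The network follows the Hindmarsh–Rose flow until an explicit time $t_*=(3/\mu)\ln(1/\text{delay})+O(1)$, and then stops according to a limit equation that does not depend on the graph. For equal adaptation constants, $t_*$ is smallest when the resource is proportional to degree to the power $3/4$.

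> Feedback that vanishes on the synchronization manifold can synchronize chaotic neurons without changing their common motion. A transmission delay leaves a small residual signal, which an exponentially weighted adaptive law keeps amplifying. One delayed link is enough to turn the chaos of the whole network into a transient, and the placement of the resource helps to set its duration.

## 1. Introduction

Adaptive coupling lets a network find the gains it needs for synchronization from local measurements [1,2]. Exponential weights in the adaptation law are an established way to enforce exponential decay [3], and it is also well known that small model errors can make adaptive gains drift [4]. In neuronal networks, finite transmission speed is an unavoidable error of this kind.

The effects of delay at prescribed gain have been studied extensively. Delay can lower the collective frequency [5] and cause amplitude death [6], with an onset at delays inversely proportional to the coupling strength [7]. The greatest common divisor of the loop lengths organizes cluster synchronization [8]. The closest analytical precedent for our work is the scalar linear equation $\dot x=d(t)[x(t-1)-x(t)]$, whose solutions become asymptotically periodic for suitable prescribed, rapidly growing $d$ [9,10]. Adaptive delayed feedback has also been designed to stabilize equilibria and periodic orbits of the uncontrolled system [11–13].

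Building on the two-layer model of Nicosia *et al.* [14], Li, He, Bi and Zhang [15] let a degree-biased random walk distribute a resource among Hindmarsh–Rose (HR) neurons [16]. Each neuron raises its gain in proportion to its share, its squared local disagreement and $e^{\mu t}$. Their Theorem 3.4 gives synchronization for all positive shares and all $\mu>0$. They further conclude that chaos survives, on the basis of numerical diagnostics and the vanishing of the feedback on the synchronization manifold. How much transmission delay do these two conclusions tolerate?

We answer this for connected undirected graphs and constant delays in the neighbors' signals. Asymptotic chaos tolerates no delay (Theorem 3.4). Synchronization, understood in local mean, holds for all initial data exactly when the delays satisfy an arithmetic condition, whatever their size (Theorem 3.5). The delay-averaged voltage stops by an explicit deadline (Theorem 4.1). As the delays tend to zero on a fixed network, the HR dynamics persists until that deadline, up to a bounded time (Theorem 4.3).

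Unlike those in [5–10], the gains here are generated by the nonlinear dynamics, differ between nodes and satisfy no assumed growth law. Unlike those in [11–13], the limits need not be orbits of the uncontrolled neuron. To our knowledge, neither the classification nor the lifetime law has been obtained before.

Section 2 sets up the model. Section 3 classifies the long-time behavior and constructs the examples. Section 4 determines the lifetime and its dependence on the resource field. Section 5 concludes.

## 2. Model and Preparatory Material

### 2.1 Graphs with Link Delays

Let $G$ be a connected simple undirected graph on $N\ge2$ nodes, with adjacency matrix $[a_{ij}]$ and degrees $k_i$. Put $q_{ij}=a_{ij}/k_i$. Node $i$ reads its neighbor $j$ with delay $\tau_{ij}\ge0$, and $\tau_{ij}$ may differ from $\tau_{ji}$. We assume throughout that some delay is positive, and write
$$\bar\tau=\max_{a_{ij}=1}\tau_{ij}>0,\qquad \Theta=\sum_{i,j}a_{ij}\tau_{ij}.$$

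For a vector function $w$, abbreviate $w_j(t-\tau_{ij})$ by $w_j^\tau$ when the link $(i,j)$ is understood. Define
$$(\mathcal Lw)_i=w_i-\sum_jq_{ij}w_j^\tau,\qquad J[w]=\sum_{i,j}a_{ij}\int_{t-\tau_{ij}}^tw_j,\qquad \mathcal D[w]=\sum_{i,j}a_{ij}(w_i-w_j^\tau)^2 .$$
For continuous $w$, the symmetry of $a_{ij}$ gives
$$\sum_ik_i(\mathcal Lw)_i=\sum_{i,j}a_{ij}(w_j-w_j^\tau)=\frac{d}{dt}J[w],\tag{1}$$
$$2\sum_ik_iw_i(\mathcal Lw)_i=\mathcal D[w]+\frac{d}{dt}J[w^2],\tag{2}$$
where the square is taken componentwise. Identity (2) is the usual storage identity for delayed links [17].

The delay of a walk $i_0,\dots,i_n$ is $\tau_{i_0i_1}+\dots+\tau_{i_{n-1}i_n}$. Let $\Lambda$ be the closure of the additive group generated by the delays of closed walks. Since $\bar\tau>0$, either $\Lambda=T\mathbb Z$ for some $T>0$, or $\Lambda=\mathbb R$. We call a function *$\Lambda$-periodic* if it is $T$-periodic in the first case and constant in the second.

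Let $\theta_i$ be the delay of some walk from $i$ to node 1, with $\theta_1=0$. Any two such walks can be closed by the same walk from 1 to $i$, so their delays agree modulo $\Lambda$. In particular,
$$\theta_i\equiv\tau_{ij}+\theta_j\pmod\Lambda\quad\text{on every link.}\tag{3}$$

### 2.2 Neuron Dynamics

Let $X_i=(x_i,y_i,z_i)$ and $F(X)=y-ax^3+bx^2-z+I_{\rm ext}$. The network is
$$\dot x_i=f_i+u_i,\qquad \dot y_i=c-d_0x_i^2-y_i,\qquad \dot z_i=r[s_0(x_i+x_0)-z_i],\tag{4}$$
where
$$f_i=F(X_i)-\sigma\sum_ja_{ij}(x_i-x_j),\qquad a,d_0,r,s_0>0,\quad\sigma\ge0 .$$

**Definition 2.1.** A function $w$ tends to zero *in the mean* if $\int_t^{t+1}|w|\to0$ as $t\to\infty$. A solution *synchronizes in the mean* if every difference $X_i-X_j$ tends to zero in the mean.

### 2.3 Resource Allocation and Adaptive Feedback

As in the analysis of [15], the resource field is held at its stationary value. For a transport layer $[b_{ij}]$ and bias exponent $\alpha$, Theorem 3.1 of [15] gives
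$$p_i^*=\frac{k_i^\alpha c_i}{\sum_lk_l^\alpha c_l},\qquad c_i=\sum_lb_{il}k_l^\alpha .\tag{5}$$
Until Section 4.3 we use only that the rates $\kappa_i=\delta_ip_i^*$ are positive. The feedback is
$$\eta=\mathcal Lx,\qquad u_i=-d_i\eta_i,\qquad \dot d_i=\kappa_ie^{\mu t}\eta_i^2,\qquad \mu>0,\quad d_i(0)\ge0 .\tag{6}$$
With all delays set to zero, (4)–(6) is the system of [15]. We write $v_i=d_i\eta_i$, so that $\dot x_i=f_i-v_i$.

Voltage histories on $[-\bar\tau,0]$ are taken to be Lipschitz. For long-time statements this is no restriction, since a solution with a continuous history can be restarted at time $\bar\tau$.

## 3. Resource-Weighted Adaptation under Delay

The invariant-region argument of [15, Lemma 3.3] is unaffected by delay. We repeat it to record what the bounds depend on.

**Lemma 3.1.** *Solutions exist for all $t\ge0$. The states $X_i$ remain in a box on which $|x|\le R$ and $|F|\le K$, and $|f_i|\le K$. The constants $K\ge R$ depend only on the HR parameters, on $\sigma\max_ik_i$ and on a bound $B$ for the neuronal initial data.*

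*Proof.* Put $Y=B+|c|+d_0R^2$ and $Z=B+s_0(R+|x_0|)$. Choose $R>B$ with $aR^3>Y+Z+|b|R^2+|I_{\rm ext}|$. While all $|x_i|\le R$, variation of constants gives $|y_i|\le Y$ and $|z_i|\le Z$.

Suppose that the boundary $|x_i|=R$ is first reached with $x_i=R$. All current and past voltages are then at most $R$, so the coupling and feedback terms are nonpositive. Hence $\dot x_i<0$, a contradiction. The case $x_i=-R$ is symmetric. Finally, $|\eta_i|\le2R$ keeps the gains finite on bounded intervals. ∎

The next lemma is the main estimate. The accumulated control grows at most quadratically, however large the gains become. The exponential weight then forces the disagreement to be integrable.

**Lemma 3.2.** *There is a constant $C$, independent of the $\kappa_i$ and the $d_i(0)$, such that for $t\ge0$*
$$\int_0^t|v_i|\le C(1+t)^2,\qquad \int_t^{t+1}|\eta_i|\le C(1+t)^{2/3}(\kappa_ie^{\mu t})^{-1/3}.\tag{7}$$
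*Thus $\eta_i\in L^1(0,\infty)$. With the other data fixed, $\|\eta_i\|_{L^1}\to0$ as $\min_jd_j(0)\to\infty$, and also as $\min_j\kappa_j\to\infty$.*

*Proof.* Let $U_i(t)=\int_0^t|v_i|$ for $t\ge0$, and $U_i(t)=0$ for $t<0$. Since $\dot\eta_i=f_i-d_i\eta_i-\sum_jq_{ij}\dot x_j^\tau$, we have almost everywhere
$$\frac d{dt}|\eta_i|\le K-|v_i|+\sum_jq_{ij}|\dot x_j^\tau| .$$
Let $V_0$ bound the total variation of each history. Integrating, and using $|\dot x_j|\le K+|v_j|$ at positive times, gives
$$(\mathcal LU)_i(t)\le\ell(t):=2R+V_0+2Kt .\tag{8}$$
By (1),
$$\sum_{i,j}a_{ij}\,[U_j(t)-U_j(t-\tau_{ij})]\le\ell(t)\sum_ik_i .$$
Every term on the left is nonnegative. Keep one link $(i',j')$ with delay $\bar\tau$, and sum over the times $t,t-\bar\tau,\dots$ that are nonnegative. This gives
$$U_{j'}(t)\le(1+t/\bar\tau)\,\ell(t)\sum_ik_i .$$

Since the $U_j$ are nondecreasing, (8) also gives $U_i(t)\le\ell(t)+\sum_jq_{ij}U_j(t)$. Iterate this along the simple random walk stopped at $j'$. The result is $U_i(t)\le U_{j'}(t)+h_i\ell(t)$, where $h_i<\infty$ is the mean hitting time of $j'$ from $i$. This proves the first bound.

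Now put $A=\int_t^{t+1}|\eta_i|$, and let $t'$ divide this integral into equal halves. By Cauchy–Schwarz on $[t,t']$, we have $d_i(t')\ge\kappa_ie^{\mu t}A^2/4$. The gain is nondecreasing, so
$$U_i(t+1)\ge d_i(t')\,A/2\ge\kappa_ie^{\mu t}A^3/8 .$$
This proves the second bound and the limit in $\kappa$. We also have $d_i(0)A\le U_i(t+1)$. Dominated convergence over the unit intervals gives the limit in $d(0)$. ∎

It remains to solve $\mathcal Lx=\eta$ when $\eta$ is integrable. We use the classical renewal theorem [18, Ch. XI]. Let $\nu\ne\delta_0$ be a probability law on $[0,\infty)$ with finite mean $m$, and let $\mathcal U=\sum_{n\ge0}\nu^{*n}$. Then $\sup_t\mathcal U([t,t+1])<\infty$. If $\nu$ is nonarithmetic, $\mathcal U((t,t+h])\to h/m$ for each $h>0$. If $\nu$ has span $T$, $\mathcal U(\{nT\})\to T/m$.

Write $\|w\|_*=\sup_t\int_t^{t+1}|w|$.

**Lemma 3.3.** *Let $w:\mathbb R\to\mathbb R^N$ be bounded and measurable, with $w=0$ for $t<0$ and $\mathcal Lw\in L^1(\mathbb R)$. Then $\|w_i\|_*\le C\|\mathcal Lw\|_{L^1}$, where $C$ depends only on the graph and the delays. Moreover, there is a $\Lambda$-periodic $\phi$ such that $w_i-\phi(\cdot-\theta_i)\to0$ in the mean for every $i$.*

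*Proof.* Let $(I_n)$ be the simple random walk started at $i$, let $\Sigma_n$ be its accumulated delay, and let $\rho=\min\{n\ge1:I_n=1\}$. Let $\nu_i$ be the law of $\Sigma_\rho$. Since $\mathbb E\rho<\infty$, we may iterate $w_i=\sum_jq_{ij}w_j^\tau+(\mathcal Lw)_i$ up to step $\rho$. This gives
$$w_i=\nu_i*w_1+H_i,\qquad H_i(t)=\mathbb E\sum_{n<\rho}(\mathcal Lw)_{I_n}(t-\Sigma_n),\tag{9}$$
with $\|H_i\|_{L^1}\le C\|\mathcal Lw\|_{L^1}$.

A closed walk through node 1 is a concatenation of excursions from that node. The delay of any other closed walk is the difference of the delays of two closed walks through node 1. Thus the atoms of $\nu_1$ generate a group with closure $\Lambda$. In particular $\nu_1\ne\delta_0$, and its mean $m$ is finite. Because $w_1$ is bounded and vanishes at negative times, iterating (9) gives $w_1=\mathcal U*H_1$, where $\mathcal U$ is the renewal measure of $\nu_1$.

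Define
$$\Pi H=\frac1m\int_{\mathbb R}H\quad(\Lambda=\mathbb R),\qquad \Pi H(t)=\frac Tm\sum_{n\in\mathbb Z}H(t-nT)\quad(\Lambda=T\mathbb Z).$$
By Fubini's theorem, both $H\mapsto\mathcal U*H$ and $\Pi$ are bounded from $L^1$ to $\|\cdot\|_*$. With (9), this proves the norm bound.

If $H$ is the indicator of a bounded half-open interval, the renewal theorem gives $\mathcal U*H(t)-\Pi H(t)\to0$. By density of step functions, the same convergence holds in the mean for all $H\in L^1$. Hence $w_1-\phi\to0$ in the mean, where $\phi=\Pi H_1$.

Finally, $\nu_i$ is carried by $\theta_i+\Lambda$, so
$$w_i-\phi(\cdot-\theta_i)=\nu_i*(w_1-\phi)+H_i .$$
The right side tends to zero in the mean by dominated convergence. ∎

**Theorem 3.4 (extinction of chaos).** *Suppose that some delay is positive. For every solution of (4), (6) there are bounded $\Lambda$-periodic functions $\phi,\phi_y,\phi_z$ such that, for every $i$,*
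$$x_i-\phi(\cdot-\theta_i)\to0\quad\text{in the mean},$$
$$y_i(t)-\phi_y(t-\theta_i)\to0,\qquad z_i(t)-\phi_z(t-\theta_i)\to0 .$$

*Proof.* Let $w=x\,\mathbf 1_{\{t\ge0\}}$. Then $\mathcal Lw$ vanishes for $t<0$, is bounded on $[0,\bar\tau]$ and equals $\eta$ afterwards. Lemmas 3.2 and 3.3 supply $\phi$, and $|\phi|\le R$ almost everywhere. Set
$$\phi_y(t)=\int_0^\infty e^{-s}[c-d_0\phi(t-s)^2]\,ds,\qquad \phi_z(t)=rs_0\int_0^\infty e^{-rs}[\phi(t-s)+x_0]\,ds .$$
The $y$ and $z$ errors solve stable scalar linear equations whose inputs tend to zero in the mean. They therefore tend to zero pointwise. ∎

If only one delay $\tau$ is nonzero, the limit has period $\tau$, however large the network. If $G$ has at least two edges, almost every choice of delays gives $\Lambda=\mathbb R$, and all neurons then settle at one constant state.

The following construction shows that no further constraint confines the limits to a smaller closed class.

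**Theorem 3.5 (sharpness and synchronization).** *Suppose that some delay is positive.*

*(a) Let $\psi$ be any Lipschitz $\Lambda$-periodic function. Take the histories $x_i=\psi(\cdot-\theta_i)$ and any fixed $y_i(0),z_i(0)$. Then*
$$\sup_{t\ge0}\int_t^{t+1}|x_i(s)-\psi(s-\theta_i)|\,ds\to0$$
*as $\min_jd_j(0)\to\infty$. The same holds with $d(0)=0$ as $\min_j\kappa_j\to\infty$.*

*(b) For any fixed $\kappa_i,\mu>0$, all solutions synchronize in the mean if and only if $\tau_{ij}\in\Lambda$ on every link. When all delays are equal, this holds if and only if $G$ is not bipartite.*

*Proof.* (a) Put $w_i=(x_i-\psi(\cdot-\theta_i))\mathbf 1_{\{t\ge0\}}$. By (3) and the choice of history, $\mathcal Lw=\eta\,\mathbf 1_{\{t\ge0\}}$. Lemma 3.3 gives $\|w_i\|_*\le C\|\eta\|_{L^1}$, which tends to zero by Lemma 3.2.

(b) If all delays lie in $\Lambda$, so do all the $\theta_i$, and Theorem 3.4 gives synchronization in the mean. Otherwise $\Lambda=T\mathbb Z$, and (3) gives a link with $\theta_i\not\equiv\theta_j$. Apply (a) to $\psi(t)=\sin(2\pi t/T)$. For large initial gains, $x_i-x_j$ does not tend to zero in the mean.

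If all delays equal $\tau$, then $T=2\tau$ for bipartite $G$ and $T=\tau$ otherwise. ∎

The limit therefore need not be an HR orbit. For example, the network can freeze arbitrarily close to any voltage, although an isolated neuron has at most three equilibria.

## 4. Lifetime of the Intrinsic Dynamics

For short delays, the chaotic motion reported in [15] should still be visible for some time. We show that this time is governed by
$$t_*=\frac3\mu\ln\frac S\Theta,\qquad S=\sum_ik_i\kappa_i^{-1/3}.\tag{10}$$

### 4.1 An Explicit Deadline

Let $\hat x=J[x]/\Theta$. This is an average of voltages over the most recent $\bar\tau$ time units.

**Theorem 4.1.** *Suppose that some delay is positive. For every solution, $\hat x$ has a limit $x_\infty$, and for $t\ge0$*
$$|\hat x(t)-x_\infty|\le C_0e^{-\mu(t-t_*)/3},\qquad C_0=\frac{1+K+2R}{1-e^{-\mu/3}} .$$
*Moreover, for every node and $0\le t\le t'\le t+1$,*
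$$\Big|\int_t^{t'}(x_i-x_\infty)\Big|\le C_0e^{-\mu(t-t_*)/3}+C_1(e^{-\mu t/3}+\bar\tau),$$
*where $C_1$ is independent of the delays and the initial gains.*

*Proof.* Put $M=(\kappa_ie^{\mu t})^{1/3}$. Split $[t,t']$ into an initial part on which $d_i\le M$ and a final part on which $d_i\ge M$. Either part may be empty.

On the first part, (6) gives $M^3\int\eta_i^2\le M$, so $\int|\eta_i|\le1/M$. On the second part, $\eta_i=(f_i-\dot x_i)/d_i$, and $1/d_i$ is positive and nonincreasing. The second mean value theorem gives $|\int\eta_i|\le(K+2R)/M$. Hence
$$\Big|\int_t^{t'}\eta_i\Big|\le(1+K+2R)(\kappa_ie^{\mu t})^{-1/3}.\tag{11}$$
By (1), $\Theta\,\dot{\hat x}=\sum_ik_i\eta_i$. Summing (11) over nodes and successive unit intervals proves the first claim.

Let $m_i=\int_t^{t'}x_i$. A time shift of at most $\bar\tau$ changes this integral by at most $2R\bar\tau$. Thus (11) gives $m_i-\sum_jq_{ij}m_j=O(e^{-\mu t/3}+\bar\tau)$. Since $G$ is connected, all differences $m_i-m_j$ have the same order. Finally, $\int_t^{t'}\hat x$ is within $2R\bar\tau$ of a convex combination of the $m_j$. ∎

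### 4.2 Persistence up to the Deadline and the Collapse Equation

Fix the graph, the HR parameters, $\sigma$, $\mu$, the $\kappa_i$, and a bound on all initial data, including the gains. We let $\varepsilon=\bar\tau\le1$ tend to zero, with no restriction on the ratios of the delays. Constants are uniform over these delays and initial data. Since $\varepsilon\le\Theta\le\varepsilon\sum_ik_i$, we have $e^{-\mu t_*/3}\asymp\varepsilon$.

Let $\omega(t)$ be the diameter of the set $\{x_j(s):1\le j\le N,\ t-\varepsilon\le s\le t\}$. Then $|\eta_i|\le\omega\le2R$.

**Lemma 4.2.** *Fix $s_+,\Gamma\ge0$. Suppose that $t_1\le t_*+s_+$ and $\varepsilon\max_id_i(t_1)\le\Gamma$. Then on $[0,t_1]$,*
$$\int_0^te^{\mu s}\omega^2\,ds\le Ce^{\mu t/3},\qquad d_i\le Ce^{\mu t/3},\qquad \omega\le Ce^{-2\mu t/9},\qquad |X_i-X_j|\le Ce^{-\beta t},$$
*where $\beta=\frac12\min\{1,r,2\mu/9\}$. The constant $C$ may depend on $s_+$ and $\Gamma$, but not on $\varepsilon$.*

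*Proof.* Write $\mathcal D=\mathcal D[x]$, $A=\int_0^te^{\mu s}\mathcal D$ and $\Omega=\int_0^te^{\mu s}\omega^2$. On $[0,t_1]$ we have $\varepsilon\le\Theta\le Ce^{-\mu t/3}$. There are three steps.

First, the ranges of adjacent voltages over $[t-\varepsilon,t]$ lie within $\sqrt{\mathcal D}$ of each other. Therefore
$$\omega\le N\sqrt{\mathcal D}+\sum_j\int_{t-\varepsilon}^t|\dot x_j| .$$
At positive times $|\dot x_j|\le K+\Gamma\varepsilon^{-1}\sqrt{\mathcal D}$. For $t\ge\varepsilon$ it follows that
$$\omega^2\le C\Big(\mathcal D+\frac1\varepsilon\int_{t-\varepsilon}^t\mathcal D+\varepsilon^2\Big).$$
Integrating, and using $\omega\le2R$ on $[0,\varepsilon]$, gives
$$\Omega\le C(A+e^{\mu t/3}).\tag{12}$$

Second, put $\tilde d_i=d_i+e^{\mu t/3}$, so that $\dot x_i=f_i+e^{\mu t/3}\eta_i-\tilde d_i\eta_i$. Define
$$E(t)=\min_{m\in\mathbb R}\Big\{\sum_i\frac{k_i(x_i-m)^2}{\tilde d_i}+J[(x-m)^2]\Big\}.$$
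The minimizer is a continuously differentiable weighted mean of voltages in the window. Hence $|x_i-m|\le\omega$ and $E\le Ce^{-\mu t/3}\omega^2\le Ce^{-\mu t/3}\omega$. At the minimizer we may differentiate with $m$ held fixed. Using (2) and the monotonicity of $\tilde d_i$,
$$\dot E+\mathcal D\le2\sum_i\frac{k_i(x_i-m)(f_i+e^{\mu t/3}\eta_i)}{\tilde d_i}.$$
Consequently,
$$\frac d{dt}(e^{\mu t}E)+e^{\mu t}\mathcal D\le Ce^{\mu t}\omega\Big(e^{-\mu t/3}+\sum_i\frac{e^{\mu t/3}|\eta_i|}{\tilde d_i}\Big).\tag{13}$$
The adaptation law, integration by parts and $\tilde d_i\ge e^{\mu s/3}$ give
$$\kappa_i\int_0^te^{\mu s}\frac{e^{2\mu s/3}\eta_i^2}{\tilde d_i^2}\,ds\le\int_0^te^{2\mu s/3}\frac{\dot{\tilde d}_i}{\tilde d_i^2}\,ds\le1+\frac{2\mu}3\int_0^te^{\mu s/3}ds\le2e^{\mu t/3}.$$
Integrating (13) and applying Cauchy–Schwarz, we obtain $A\le C+C(\Omega e^{\mu t/3})^{1/2}$. With (12), this yields $\Omega\le Ce^{\mu t/3}$. The gain bound follows from $d_i\le d_i(0)+\kappa_i\Omega$.

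Third, a voltage that is maximal in the window has $\eta_i\ge0$, and hence $\dot x_i\le K$. Comparison with lines of slope greater than $K$ shows that the window maximum increases at rate at most $K$. The minimum is treated in the same way. Thus $\omega(t)\le\omega(s)+2K(t-s)$ for $s\le t$.

For $t\ge1$, it follows that $\omega\ge\omega(t)/2$ on the preceding interval of length $\omega(t)/(4K)\le1$. Hence
$$e^{\mu(t-1)}\,\omega(t)^3/(16K)\le\Omega(t),$$
which proves the pointwise bound on $\omega$. For $t\le1$ that bound is trivial. Variation of constants for $y_i-y_j$ and $z_i-z_j$ gives the last estimate. ∎

Let $\Phi_t$ be the flow of one isolated HR neuron.

**Theorem 4.3.** *In the setting of this subsection, the following hold.*

*(a) For all sufficiently small $\varepsilon$ and all $0\le t\le t'\le\min\{t+1,t_*\}$,*
$$|X_i(t)-X_j(t)|\le Ce^{-\beta t},\qquad |X_i(t')-\Phi_{t'-t}(X_i(t))|\le C\big(e^{-\beta t}+e^{-\mu(t_*-t)/3}\big).$$

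*(b) Every sequence of solutions with $\varepsilon\to0$ has a subsequence along which, for all $i$ and locally uniformly in $s\in\mathbb R$,*
$$X_i(t_*+s)\to X(s),\qquad g_i(s):=\frac{d_i(t_*+s)}{(\kappa_ie^{\mu t_*})^{1/3}}\to g(s).$$
*The limit $X=(x,y,z)$ satisfies the HR equations for $y$ and $z$, together with*
$$(1+g)\,\dot x=F(X),\qquad \dot g=e^{\mu s}\dot x^2,\qquad g(-\infty)=0 .\tag{14}$$

*Proof.* We prove (b) in four steps and then deduce (a). In Steps 1–4, all functions are written in the shifted time $s=t-t_*$.

*Step 1: stopping.* Fix $s_+\ge0$ and put $\bar g=1+K^2e^{\mu s_+}/\mu$. The initial values of the $g_i$ tend to zero. Let $s_\varepsilon$ be the first time at which $\max_ig_i=\bar g$, or $s_+$ if that is earlier.

Up to $s_\varepsilon$ we have $\varepsilon d_i\le\bar gS\kappa_i^{1/3}$, so Lemma 4.2 applies. It gives $g_i\le Ce^{\mu s/3}$. Hence $s_\varepsilon$ is bounded below, and we may assume that $s_\varepsilon\to\bar s$.

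Let $\|\cdot\|$ be the $L^2$ norm on $I=[s_-,s_\varepsilon]$, where $s_-<\bar s$ is fixed but arbitrary. All estimates therefore also hold on intervals extended to the left. By Lemma 4.2, on $I$,
$$\|\eta_i\|\le C\varepsilon,\qquad \sup|\eta_i|\le C\varepsilon^{2/3},\qquad d_i\le C/\varepsilon,\qquad \|v_i\|\le C.\tag{15}$$
The $X_i$ are thus bounded in $H^1$ and equicontinuous, and $X_i-X_j\to0$ uniformly. It follows that $f_i-F(X_1)\to0$ and $\mathcal Lf\to0$ uniformly.

*Step 2: the controls agree.* We have $\dot\eta=\mathcal Lf-\mathcal Lv$. Multiply component $i$ by $2k_iv_i$, sum, and use (2). With $W=\sum_ik_id_i\eta_i^2+J[v^2]\ge0$, the result is
$$\dot W+\mathcal D[v]=2\sum_ik_iv_i(\mathcal Lf)_i+\sum_ik_i\dot d_i\eta_i^2 .$$
The first term on the right tends to zero in $L^1$. By (15), the integral of the second is at most $C\varepsilon^{-1}\varepsilon^{4/3}$.

Also $\int_{s_--1}^{s_-}W\le C\varepsilon$, so we can integrate from a point of that interval at which $W\le C\varepsilon$. This gives $\int_I\mathcal D[v]\to0$. Hence $\|v_i-v_j^\tau\|\to0$ on each link, and $\|\dot\eta_i\|\to0$.

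For $0\le h\le\varepsilon$, equations (6) and (15) give
$$0\le d_i(s)-d_i(s-h)\le C\varepsilon\cdot\varepsilon^{-3}\cdot\varepsilon^{4/3}=C\varepsilon^{-2/3}.$$
Moreover $\|\eta_i-\eta_i(\cdot-h)\|=o(\varepsilon)$, uniformly in $h$. Therefore
$$\|v_i-v_i(\cdot-h)\|\le(C/\varepsilon)\,o(\varepsilon)+C\varepsilon^{-2/3}\varepsilon\to0 .$$
Since $G$ is connected,
$$\sup_{0\le h\le\varepsilon}\|v_j(\cdot-h)-v_1\|\to0\quad\text{for all }j.\tag{16}$$

*Step 3: the reduced equations.* The adaptation law reads $(g_i^3)'=3e^{\mu s}v_i^2$. Combine this with (16) and $g_i(s_-)\le Ce^{\mu s_-/3}$, and let $s_-\to-\infty$. It follows that $g_i-g_1\to0$ uniformly.

By (1), $\sum_ik_i\eta_i=J[f-v]$. By (10),
$$k_ig_i\eta_i=\Theta\,\pi_iv_i,\qquad \pi_i=k_i\kappa_i^{-1/3}/S,\qquad \sum_i\pi_i=1 .$$
Multiply the identity $\sum_ik_i\eta_i=J[f-v]$ by $g_1/\Theta$. Since $\|\eta_i\|\le C\Theta$, the left side becomes $v_1+o(1)$ in $L^2$. The operator $J/\Theta$ averages over nodes and over shifts of at most $\varepsilon$. By (16), the right side becomes $g_1[F(X_1)-v_1]+o(1)$. Thus
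$$v_1=\frac{g_1F(X_1)}{1+g_1}+o(1),\qquad \dot x_1=\frac{F(X_1)}{1+g_1}+o(1)\qquad\text{in }L^2(I).\tag{17}$$

In particular, $g_1^3$ is the sum of a uniformly Lipschitz function and a uniformly vanishing error. Extend the functions as constants beyond $s_\varepsilon$. The Arzelà–Ascoli theorem and a diagonal argument give a limit $(X,g)$ on $(-\infty,\bar s]$, with $g_i(s_\varepsilon)\to g(\bar s)$. This limit satisfies the $y$ and $z$ equations and
$$(1+g)\dot x=F(X),\qquad (g^3)'=3e^{\mu s}g^2\dot x^2,\qquad g(-\infty)=0 .$$

Where $g>0$, this is (14). Suppose instead that $g(s')=0$ for some $s'<\bar s$. Since $\dot g_i=\kappa_i^{2/3}S^2e^{\mu s}(\eta_i/\Theta)^2$, we get $\eta_i/\Theta\to0$ in $L^2[s_-,s']$. Then $\dot{\hat x}\to0$ in the same space, while $\hat x\to x$. So $x$ is constant on $(-\infty,s']$, and (14) holds there too. By continuity it holds on all of $(-\infty,\bar s]$.

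*Step 4: removing the stop.* Equation (14) gives $|\dot x|\le K$, so $g(\bar s)\le K^2e^{\mu s_+}/\mu=\bar g-1$. Thus $s_\varepsilon=s_+$ eventually along the subsequence. The original sequence was arbitrary, so $s_\varepsilon=s_+$ for all sufficiently small $\varepsilon$. A diagonal argument with $s_+\to\infty$ proves (b).

*Proof of (a).* By Step 4 with $s_+=0$, Lemma 4.2 holds on $[0,t_*]$. This gives the first estimate. For the second we may assume $t\ge1$, since all states are bounded. The first two bounds of Lemma 4.2 give $\int_{t-1}^{t'}v_j^2\le C$, and hence $\int_{t-1}^{t'}|\dot x_j|\le C$.

Let $x_+=\max_lx_l$. At a maximizing node $l$ we have $\eta_l\ge\sum_jq_{lj}[x_j(s)-x_j(s-\tau_{lj})]$. So for almost every $s\in[t,t']$,
$$\dot x_+(s)\le F(X_i(s))+Ce^{-\beta t}+Ce^{\mu t/3}\sum_j\int_{s-\varepsilon}^s|\dot x_j| .$$
The integral of the last term is at most $C\varepsilon e^{\mu t/3}\le Ce^{-\mu(t_*-t)/3}$. The minimum voltage $x_-$ obeys the corresponding lower bound, and $x_+-x_-\le Ce^{-\beta t}$. Therefore
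$$\Big|x_i(t')-x_i(t)-\int_t^{t'}F(X_i)\Big|\le C\big(e^{-\beta t}+e^{-\mu(t_*-t)/3}\big).$$
The $y_i$ and $z_i$ equations are exactly those of an isolated neuron, whose orbits are bounded as in Lemma 3.1. Gronwall's inequality completes the proof. ∎

Theorems 4.1 and 4.3 match. After the initial synchronization transient, the deviation from the HR flow over unit times is exponentially small in $t_*-t$. After $t_*$, the remaining displacement of $\hat x$ is exponentially small in $t-t_*$. The transition therefore has bounded width, while $t_*\to\infty$.

The factor $1/(1+g)$ in (14) is the delay-induced slowing known at fixed gain [5]. Here it is driven by the motion that it suppresses. Neither the graph, the delay pattern nor the resource field appears in (14).

### 4.3 Dependence on the Topology Bias

**Corollary 4.4.** *Let $\delta_i=\delta$ for all $i$. For every positive resource field with total one,*
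$$t_*\ge\frac1\mu\ln\frac{\big(\sum_ik_i^{3/4}\big)^4}{\delta\,\Theta^3},$$
*with equality exactly when $p_i^*\propto k_i^{3/4}$. If $G$ is not regular and $b_{ij}\equiv1$, then $t_*$ is strictly convex in $\alpha$ and is minimized at $\alpha=3/4$. For any other connected undirected transport layer, $t_*(\alpha)$ differs from this convex function by at most $\mu^{-1}\ln(\max_ic_i/\min_ic_i)$.*

*Proof.* Hölder's inequality gives
$$\sum_ik_i^{3/4}\le\Big(\sum_ik_i(p_i^*)^{-1/3}\Big)^{3/4}\Big(\sum_ip_i^*\Big)^{1/4},$$
with the stated equality case. If $b_{ij}\equiv1$, then $p_i^*\propto k_i^\alpha$, and
$$\mu t_*=3\ln\sum_ik_i^{1-\alpha/3}+\ln\sum_ik_i^\alpha-\ln(\delta\Theta^3).$$
This is strictly convex when the degrees are not all equal. By (5), a general transport layer changes each share by a factor between $\min c_i/\max c_i$ and its reciprocal. Substituting into (10) gives the last claim. ∎

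For a sense of scale, uniform shares and a common delay $\tau$ give $t_*=\mu^{-1}\ln[N/(\delta\tau^3)]$. Take $N=1000$, $\delta=0.2$ and $\mu=0.35$, as in [15]. Then $t_*\approx64$ for $\tau=10^{-2}$ and $t_*\approx84$ for $\tau=10^{-3}$, compared with the main observation horizon of 100 used there. These numbers are evaluations of (10), not simulations, and they omit the width of the transition. A tenfold reduction of the delay adds only about 20 time units to $t_*$.

## 5. Conclusion

The two conclusions of [15] respond very differently to delay. Synchronization in the mean survives arbitrarily long delays precisely when every link delay lies in the loop group $\Lambda$. Asymptotic chaos survives no positive delay, whatever positive resource shares are chosen.

For short delays on a fixed network, the HR dynamics lasts until $t_*+O(1)$ and ends according to (14). With equal adaptation constants and a complete transport layer with self-loops, the lifetime on an irregular graph is non-monotonic in the degree bias, with its minimum at $\alpha=3/4$.

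These results concern $\mu>0$, stationary shares, and controllers that read their own voltage without delay. Whether the long-time convergence of the voltages is always pointwise remains open.
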